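\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\def\rmd{\mathrm{d}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cW{\mathcal{W}}
\DeclareMathOperator{\Av}{Av}

\title{Random readout and third- and fourth-order bias bounds for kinetic Langevin samplers with exact harmonic steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samplers built on the exact harmonic Langevin integrator alternate a Gaussian flight with a kick by the non-quadratic part $G$ of the potential. Since the flight is exact, the sample can be read at any time between two kicks at no gradient cost. We ask when it should be read. A uniformly random time makes the bias of the position quadratic in $G$, and no other law of the readout time does. What remains at order $h^2$ is removed by kicking with the Moreau envelope of $G$ with parameter $h^2/12$. For strongly log-concave targets, the $L^1$-Wasserstein bias is then $\mathcal O(dh^3)$ up to a logarithm. This needs only a Lipschitz gradient, a constant step size and one gradient evaluation per step. With a Lipschitz Hessian and two evaluations per step the order is four. Both orders are sharp up to logarithms.
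\end{abstract}

\section{Introduction}

The kinetic Langevin dynamics
\begin{align}\label{eq:LD}
\rmd X_t=V_t\,\rmd t,\qquad \rmd V_t=(-\nabla U(X_t)-\gamma V_t)\,\rmd t+\sqrt{2\gamma}\,\rmd B_t
\end{align}
on $\R^{2d}$ preserves $\mu\propto\exp(-U(x)-|v|^2/2)$ and is used to sample the position marginal $\mu^x$. For potentials
\[
U(x)=\tfrac12x^TKx+G(x),
\]
Schuh \cite{Sc} proposed to alternate the exact solution $\mathcal G$ of \eqref{eq:LD} for the quadratic part, which we call a flight, with a kick $\mathcal P$ by $-h\nabla G$. The resulting $\mathcal{PG}$- and $\mathcal{PGP}$-samplers are exact for $G=0$. Their bias bounds in \cite{Sc} have orders $h$ and $h^2$, the latter under a bound on $\nabla^3G$, and contain terms linear in the Lipschitz constant $L_G$ of $\nabla G$.

Both samplers observe one and the same continuous-time process at its kick times. Any other time would cost no more gradients. We ask at which point of the flight the sample should be taken, and how much accuracy this choice can gain.

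\paragraph{Overview of the literature}
The UBU splitting has bias of order two under a Lipschitz Hessian \cite{SZ,PW}. The QUICSORT scheme \cite{SOJF} has bias $\mathcal O(d^{3/2}h^3)$ if the third derivative is Lipschitz as well. If only the gradient is Lipschitz, the randomized midpoint method \cite{SL} reaches accuracy $\varepsilon$ with $\tilde{\mathcal O}(d^{1/3}\varepsilon^{-2/3})$ gradients at bounded condition number. The Poisson midpoint method \cite{SN} randomizes every step too and needs $\tilde{\mathcal O}(d^{1/3}\varepsilon^{-1/3})$ gradients, plus a term with a larger power of $d$. For deterministic evaluation times, the best bound we know is $\tilde{\mathcal O}(d^{1/4}\varepsilon^{-1/2})$, proved and shown to be sharp for the exponential midpoint method in \cite{CCLZ}. All these results are in $\cW_2$. Samplers that go beyond unadjusted discretizations have better query complexity \cite{CCRZ,CCLZ2,OAI} and are not our subject.

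That the observation point matters for Langevin splittings is known \cite{LMS,Ke}, and so is postprocessing for invariant measures \cite{Vi}. The closest ideas come from Hamiltonian mechanics. Wisdom, Holman and Touma \cite{WHT} view a splitting as a periodically kicked system and remove errors that are linear in the perturbation by correctors. These use flights backwards in time, which a diffusion does not allow. The modified potential $G-\frac{h^2}{24}|\nabla G|^2$ goes back to \cite{TI,Ro}, and its implementation by a displaced force evaluation to \cite{WHT}. Related factorizations of formal order four for Langevin equations appear in \cite{FC}. These works rely on expansions for smooth potentials.

\paragraph{Our main contribution}
We prove the following for the position marginal in the $L^1$-Wasserstein distance $\cW_1$.
\begin{itemize}
\item Reading the unchanged chain of \cite{Sc} at a uniformly random time of its last flight makes the bias quadratic in $L_G$. The uniform law is the only one with this property (Theorems~\ref{thm:plain} and~\ref{thm:unique}).
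\item After a correction of the kick, the bias has order three under a Lipschitz gradient and order four under a Lipschitz Hessian (Theorem~\ref{thm:corr}). Neither order can be improved for this scheme (Theorem~\ref{thm:lower}). To our knowledge, the first was not known for any discretization of \eqref{eq:LD} with deterministic evaluation times, and the second not for any discretization with a fixed number of gradients per step.
\item One gradient per step suffices for order three, and two suffice for order four (Theorem~\ref{thm:complex}).
\end{itemize}
The linear term cancels for the reason that a randomly shifted quadrature rule is unbiased \cite{CP}. The work lies in bounding the remainder without higher derivatives of $G$. We use an exact identity for the bias and a dimension-free velocity averaging estimate in the spirit of \cite{GLPS}.

\paragraph{Outlook of the paper}
Section~\ref{sec:frame} defines the schemes. Sections~\ref{sec:acc} and~\ref{sec:compl} state the accuracy and complexity results, and Section~\ref{sec:proofs} proves them.

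\section{Framework and splitting schemes}\label{sec:frame}

\subsection{Assumptions on the potential}

We write $|\cdot|$ for Euclidean and Frobenius norms, and $a\lesssim b$ if $a\le Cb$ with a universal constant $C$.

\begin{assumption}\label{ass:U}
The matrix $K$ is symmetric with $\kappa I\le K\le L_KI$, where $\kappa>0$. The function $G$ is convex, and $\nabla G$ has (smallest) Lipschitz constant $L_G<\infty$.
\end{assumption}

We work in the regime $\gamma^2\ge4(L_K+L_G)$, $\gamma h\le1/5$. The process $(\gamma X_{t/\gamma},V_{t/\gamma})$ solves \eqref{eq:LD} with friction $1$ and potential $U(\cdot/\gamma)$. We therefore impose Assumption~\ref{ass:U} and
\begin{align}\label{eq:cond}
\gamma=1,\qquad L_K+L_G\le\tfrac14,\qquad h\le\tfrac15
\end{align}
throughout. Then $1/\kappa$ plays the role of the condition number. Put
\[
D=\operatorname{ess\,sup}|\nabla^2G|^2+\|\nabla G\|_{L^4(\mu)}^2,\qquad \ell=\log\frac1{\kappa h}.
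\]
We have $L_G^2\le D$, and
\begin{align}\label{eq:D}
D\lesssim d_*:=d\min(1,L_G^2/\kappa)\qquad\text{if }\nabla G(0)=0.
\end{align}
Indeed, in that case $|\nabla G|\le\min(L_G|x|,|\nabla U|+|Kx|)$ and $x\cdot\nabla U\ge x^TKx$. Integration by parts then bounds both $\mu(|\nabla U|^4)$ and $\mu((x^TKx)^2)$ by $d(d+2)$.

The next assumption is used only for order four.

\begin{assumption}\label{ass:H}
The Hessian of $G$ is Lipschitz. We let $M$ be such that $\E|\nabla^3G(x)[\Sigma\xi,\Sigma\xi]|^2\le M^2$ for $\xi\sim\mathcal N(0,I)$, almost all $x$, and all matrices with $\|\Sigma\|_{\rm op}\le1$.
\end{assumption}

If the Hessian is $L_H$-Lipschitz in operator norm, as in \cite{Sc}, one can take $M=\sqrt3L_Hd$. Under the strong Hessian Lipschitz condition of \cite{PW}, which says that $|\nabla^3G:A|\le L_H^s|A|$ for all matrices $A$, one can take $M=L_H^s\sqrt{3d}$.

\subsection{Splitting schemes and readout times}

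Let $\lambda=h^2/12$. The kick is $\mathcal P(x,v)=(x,v-hF(x))$ with $F=\nabla\Phi$, where
\[
\Phi=G\quad\text{(plain kick)}\qquad\text{or}\qquad \Phi(x)=\min_z\Big\{G(z)+\frac{|x-z|^2}{2\lambda}\Big\}\quad\text{(corrected kick)}.
\]
The corrected force solves $F(x)=\nabla G(x-\lambda F(x))$. Section~\ref{sec:compl} gives an explicit implementation.

The \emph{kicked process} $Z_t=(X_t,V_t)$ follows \eqref{eq:LD} with $G=0$ between the times in $h\mathbb Z$ and jumps by $\mathcal P$ at these times. We take it left-continuous, so its transition operator $Q_{t,s}$ includes the kicks in $[t,s)$. By Lemma~\ref{lem:contr} it has a unique $h$-periodic family of laws $(\nu_t)$ with finite first moments. Set
\[
\bar\nu=\frac1h\int_0^h\nu_\tau\,\rmd\tau .
\]
For the plain kick, $\nu_h^x$ is the position marginal of the invariant measures of both samplers of \cite{Sc}. To draw from $\bar\nu$, one runs the chain and shortens the last flight to a uniform length $\tau\in(0,h]$. This is a single Gaussian draw.

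We will use the $h$-periodic functions
\[
\beta(t)=t-\tfrac h2,\qquad \alpha(t)=\tfrac12\big(\beta(t)^2-\lambda\big),\qquad t\in(0,h].
\]
Both have mean zero, $\alpha$ is continuous, and $\alpha'=\beta$.

\section{Accuracy results}\label{sec:acc}

\begin{theorem}[Random readout with the plain kick]\label{thm:plain}
For the plain kick,
\begin{align}\label{eq:plain}
\cW_1(\bar\nu^x,\mu^x)\lesssim\kappa^{-1}\big(h^2L_G\sqrt D+h^3\ell D\big).
\end{align}
In particular, $\cW_1(\bar\nu^x,\mu^x)\lesssim L_G^2(\kappa^{-3/2}h^2\sqrt d+\kappa^{-2}h^3\ell d)$ if $\nabla G(0)=0$.
\end{theorem}

\begin{theorem}[Uniqueness of the uniform law]\label{thm:unique}
Fix $d=1$, $K<1/4$, $h$, and a probability measure $\omega$ on $(0,h]$. Use the plain kick. Suppose that
\[
\cW_1\Big(\int\nu_\tau^x\,\omega(\rmd\tau),\mu^x\Big)=o(\delta)\qquad\text{as }\delta\downarrow0
\]
both for $G=\delta x^2/2$ and for $G=\delta(x^2/2+\cos x)$. Then $\omega$ is uniform.
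\end{theorem}

\begin{theorem}[Random readout with the corrected kick]\label{thm:corr}
For the corrected kick,
\begin{align}\label{eq:third}
\cW_1(\bar\nu^x,\mu^x)\lesssim\kappa^{-1}h^3\ell D.
\end{align}
Under Assumption~\ref{ass:H}, also
\begin{align}\label{eq:fourth}
\cW_1(\bar\nu^x,\mu^x)\lesssim\kappa^{-1}h^4\sqrt D\,(\sqrt D+M)(\ell+h\sqrt D).
\end{align}
\end{theorem}

Let $\mathcal B$ denote the right-hand side of \eqref{eq:plain} for the plain kick and that of \eqref{eq:third} for the corrected kick.

\begin{theorem}[Readout at a fixed time]\label{thm:fixed}
For either kick, all $\tau\in(0,h]$ and all $1$-Lipschitz $\phi:\R^d\to\R$,
\[
\big|\nu_\tau^x(\phi)-\mu^x(\phi)-\alpha(\tau)\mu^x(F\cdot\nabla\phi)\big|\lesssim\mathcal B+h^3\ell\sqrt D .
\]
\end{theorem}

\begin{proof}[Proofs]
See Section~\ref{sec:pacc}.
\end{proof}

\begin{remark}
Since $\alpha(h)=h^2/12$, the bias of the $\mathcal{PG}$- and $\mathcal{PGP}$-samplers contains the term $\frac{h^2}{12}\mu^x(\nabla G\cdot\nabla\phi)$, which is linear in $G$. The function $\alpha$ vanishes at the Gauss points $h/2\pm h/\sqrt{12}$. There the corrected scheme has order three even with a deterministic readout, although the bound is no longer quadratic in $G$.
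\end{remark}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d=1$ and $K=1/8$, use the corrected kick, and let $h$ be sufficiently small.
\begin{enumerate}
\item[(i)] There is a smooth convex $G$, depending on $h$, with $L_G\le1/8$, $D\asymp\ell^{-4}$ and $\cW_1(\bar\nu^x,\mu^x)\gtrsim h^3D$.
\item[(ii)] For $G=x^2/16$ one has $\cW_1(\bar\nu^x,\mu^x)\gtrsim h^4$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:plower}.
\end{proof}

\section{Complexity analysis}\label{sec:compl}

Fix $j\in\{1,2\}$. Starting from $(x_0,v_0,F_0)=(0,0,0)$, repeat the following step.
\begin{enumerate}
\item Let $(x_{k+1},v')$ be the endpoint of a flight of length $h$ from $(x_k,v_k)$.
\item Obtain $F_{k+1}$ from $F_k$ by applying the map $y\mapsto\nabla G(x_{k+1}-\lambda y)$ $j$ times.
\item Set $v_{k+1}=v'-hF_{k+1}$.
\end{enumerate}
The output $Y_n$ is the position after a flight of uniform length in $(0,h]$ from $(x_n,v_n)$. It costs $jn$ gradient evaluations.

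\begin{theorem}[Complexity of the explicit sampler]\label{thm:complex}
Suppose that $\nabla G(0)=0$ and $h^3L_G^2\le\kappa/8$. With $\bar\nu$ taken for the corrected kick,
\[
\cW_1(\mathrm{Law}(Y_n),\mu^x)\lesssim\kappa^{-2}d\,e^{-\kappa nh/32}+\kappa^{-1}h^{2j+1}\ell d_*+\cW_1(\bar\nu^x,\mu^x).
\]
\end{theorem}

\begin{proof}
See Section~\ref{sec:pcompl}.
\end{proof}

\begin{remark}[$\varepsilon$-accuracy]
Combine this with Theorem~\ref{thm:corr} and \eqref{eq:D}. For $j=1$, the scale-invariant accuracy $\sqrt\kappa\,\cW_1\le\varepsilon\le1$ is reached with
\[
\tilde{\mathcal O}\big(\kappa^{-7/6}d_*^{1/3}\varepsilon^{-1/3}+\kappa^{-4/3}\big)
\]
gradients. For $j=2$, with $\kappa$ and the smoothness constants fixed, the count is $\tilde{\mathcal O}(d^{3/8}\varepsilon^{-1/4}+d^{2/5}\varepsilon^{-1/5})$ under a Lipschitz Hessian. It is $\tilde{\mathcal O}(d^{1/4}\varepsilon^{-1/4}+d^{3/10}\varepsilon^{-1/5})$ under the strong Hessian Lipschitz condition.
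\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary estimates}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. Put $\|w\|_V=\|w\|+\|\nabla_vw\|$ and $\Av=h^{-1}\int_0^h\rmd t$. Let
\[
\cL_0=v\cdot\nabla_x-(Kx+v)\cdot\nabla_v+\Delta_v,\qquad \cL=\cL_0-\nabla G\cdot\nabla_v,\qquad P_t=e^{t\cL}.
\]
A star denotes the adjoint in $L^2(\mu)$.

We may assume that $G$ and the test functions are smooth, with bounded derivatives of all orders at least two and one, respectively. Indeed, symmetric mollification does not increase $L_G$, $M$ or $\sup|\nabla^2G|$, and it changes $G$, $\nabla G$ and $F$ by uniformly small amounts. Hence $\mu$ converges with all its moments, and $\nu_\tau$ converges in $\cW_1$ by Lemma~\ref{lem:contr}. The functions that we integrate by parts then have derivatives of polynomial growth.

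Let $H=\nabla^2\Phi$. For the corrected kick put $z=x-\lambda F(x)$ and $\Sigma=(I+\lambda\nabla^2G(z))^{-1}$. Then $H=\nabla^2G(z)\Sigma$ and $\nabla^3\Phi[\xi,\xi]=\Sigma\nabla^3G(z)[\Sigma\xi,\Sigma\xi]$. Using also the monotonicity of $\nabla G$, we get for both kicks
\begin{align}\label{eq:F}
0\le H\le L_GI,\qquad|H|^2\le D,\qquad|F|\le|\nabla G|,\qquad|F-\nabla G|\le\lambda L_G|F|.
\end{align}
Define $\Psi=\Phi+\frac\lambda2|F|^2-G$. For the corrected kick it equals $G(z)+\nabla G(z)\cdot(x-z)-G(x)$. Thus
\begin{align}\label{eq:Psi}
\|\nabla\Psi\|\le\lambda L_G\sqrt D\quad\text{(plain)},\qquad \|\Psi\|\le\lambda^2L_GD\quad\text{(corrected)}.
\end{align}

The first lemma is a version of the contraction theorem of \cite{Sc}. We give a short proof under \eqref{eq:cond}, using the twisted norm $\rho(x,v)^2=|x+v|^2+|v|^2$; compare \cite{CCBJ}.

\begin{lemma}[Contraction]\label{lem:contr}
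For two copies of the kicked process driven by the same noise, the $\rho$-distance does not increase during flights. A full flight followed by a kick multiplies it by at most $1-\kappa h/16$. Consequently, $\|\nabla Q_{t,s}\phi\|_\infty\lesssim e^{-\kappa(s-t)/16}\|\nabla\phi\|_\infty$.
\end{lemma}

\begin{proof}
Let $(x,v)$ be the difference of the copies and $y=x+v$. Parametrize the flight by $s\in[0,h]$ and interpolate the kick linearly over $[h,2h]$. Then
\[
\dot y=-A_s(y-v),\qquad\dot v=-A_s(y-v)-1_{s<h}v,
\]
where $A_s=K$ in the flight and $A_s$ is an average of $H$ in the kick. Hence
\[
\tfrac{\rmd}{\rmd s}\rho_s^2=-2y\cdot A_sy+2v\cdot A_sv-2\cdot1_{s<h}|v|^2 .
\]
During the flight this lies between $-2\rho_s^2$ and $0$.

Put $I=\int_0^{2h}y\cdot A_sy\,\rmd s$ and $m=\max|v_s|$. By \eqref{eq:cond}, the total variation of $v$ is at most $\frac12\sqrt{hI}+\frac m4$. Therefore $\frac9{16}m^2\le2|v_s|^2+\frac12hI$ for all $s$, and
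\[
\rho_{2h}^2-\rho_0^2\le-2I+\frac{hm^2}2-\frac{9hm^2}{16}+\frac{h^2I}2\le-I-\frac{hm^2}{16}\le-\frac\kappa4\int_0^h\rho_s^2\,\rmd s\le-\frac{\kappa h}8\rho_0^2.\qedhere
\]
\end{proof}

By variation of constants, the higher derivatives of $Q_{t,s}\phi$ also decay exponentially. We use this only to differentiate sums term by term.

\begin{lemma}[Smoothing]\label{lem:smooth}
We have
\begin{align}
|\nabla_vQ_{t,s}w|^2&\lesssim(s-t)^{-1}Q_{t,s}|w|^2,&&0<s-t\le1,\label{eq:sm1}\\
\|\nabla P_1w\|^2&\lesssim\|w\|^2-\|P_1w\|^2,\label{eq:sm2}\\
\|t\nabla_xP_tw-\nabla_vP_tw\|&\lesssim\|w\|_V,&&0<t\le4.\label{eq:sm3}
\end{align}
Summing over components extends these bounds to vector-valued $w$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

As in \cite{MST}, we express the bias through a Poisson equation.

\begin{lemma}[Poisson equation]\label{lem:poisson}
For $\tau\in(0,h]$ and $1$-Lipschitz $\phi:\R^{2d}\to\R$, let
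\begin{align}\label{eq:u}
u_t=h\sum_{s\in\tau+h\mathbb Z,\ s\ge t}\big(Q_{t,s}\phi-\nu_\tau(\phi)\big).
\end{align}
Then $u$ is $h$-periodic and $\sup_t\|\nabla u_t\|_\infty+\Av\|\nabla_v\nabla u_t\|_\infty\lesssim1/\kappa$.
\end{lemma}

\begin{proof}
Convergence and the first bound follow from Lemma~\ref{lem:contr}. Between kicks, $\psi_r=Q_{r,s}\phi$ satisfies
\begin{align}\label{eq:comm}
(\partial_r+\cL_0)\nabla\psi=(K\nabla_v\psi,\ \nabla_v\psi-\nabla_x\psi).
\end{align}
At a kick time, $\nabla\psi_r=(\nabla\psi_{r+})\circ\mathcal P-h(H\nabla_v\psi_r,0)$. With $t'=\min(s,t+1)$, Duhamel's formula gives
\[
\nabla\psi_t=Q_{t,t'}\nabla\psi_{t'}-\int_t^{t'}Q_{t,r}(K\nabla_v\psi_r,\nabla_v\psi_r-\nabla_x\psi_r)\,\rmd r-h\!\!\sum_{r\in h\mathbb Z\cap[t,t')}\!\!Q_{t,r}(H\nabla_v\psi_r,0).
\]
Apply \eqref{eq:sm1} and Lemma~\ref{lem:contr} to each term. For $t\in(0,h)$ and $s>t$ we obtain
\[
\|\nabla_v\nabla\psi_t\|_\infty\lesssim e^{-\kappa(s-t)/16}\big(1+(s-t)^{-1/2}+h(h-t)^{-1/2}\big).
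\]
Multiply by $h$, sum over $s$ and average over $t$.
\end{proof}

\subsection{Velocity averaging}

For a vector field $b$, two integrations by parts and $\nabla^2U\le I$ give the standard bounds
\begin{align}\label{eq:div}
\|\nabla_x^*b\|^2\le\|b\|^2+\|\nabla_xb\|^2,\qquad\|\nabla_v^*b\|^2\le\|b\|^2+\|\nabla_vb\|^2 .
\end{align}
Bounds of this kind are also central in \cite{CCLZ}. Since $\cL=\nabla_v^*\nabla_x-\nabla_x^*\nabla_v-\nabla_v^*\nabla_v$, they yield
\begin{align}\label{eq:L}
\|\cL\psi\|+\|\cL^*\psi\|\lesssim\|\nabla\psi\|+\|\nabla_v\nabla\psi\|.
\end{align}
Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree at most four in $v$. It commutes with $\nabla_x$. The Hermite expansion shows that $\nabla_v\Pi$ and $\Pi\nabla_v$ have norm at most $\sqrt5$, and that $\|\nabla\Pi\psi\|\le\|\nabla\psi\|$. So the last term in \eqref{eq:L} can be dropped if $\psi=\Pi\psi$. If $g$ has degree at most three in $v$, then $\cL^*g=\Pi\cL^*g$, and hence
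\begin{align}\label{eq:gL}
|\langle g,\cL\psi\rangle|=|\langle g,\cL\Pi\psi\rangle|\lesssim\|g\|\,\|\nabla\Pi\psi\|.
\end{align}
For such $g$ put $[g]=\|g\|+\sup\{\langle g,\psi\rangle:\|\nabla\psi\|\le1\}$.

\begin{lemma}[Response to periodic forcing]\label{lem:avg}
Let $g$ have degree at most three in $v$, with $[g]<\infty$. Let $\theta$ be bounded and $h$-periodic with mean zero. Then
\[
R_t[\theta,g]=\int_0^\infty\theta(t-r)P_r^*g\,\rmd r
\]
converges in $L^2(\mu)$ and is a periodic weak solution of $\partial_tR=\cL^*R+\theta g$. It satisfies $\langle R_t,1\rangle=0$, $\Av R_t=0$ and
\begin{align}\label{eq:resp}
|\langle R_t[\theta,g],w\rangle|\lesssim h\ell\,\sup|\theta|\,[g]\,\|w\|_V .
\end{align}
\end{lemma}

\begin{proof}
Let $b_1=\nabla_xP_tw$, $b_2=(\nabla_v-\nabla_x)P_tw$ and $E(t)=\|b_1\|^2+\|b_2\|^2$. Differentiating the backward equation gives
\[
\tfrac12E'=-\|\nabla_vb_1\|^2-\|\nabla_vb_2\|^2-\langle b_1,\nabla^2U\,b_1\rangle-\langle b_2,(I-\nabla^2U)b_2\rangle .
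\]
Thus $E'\le-2\kappa E-c\|\nabla_v\nabla P_tw\|^2$ with a universal $c>0$. By \eqref{eq:sm2}, $\sum_{k\ge1}E(k)\lesssim\|w\|^2$. Together these give $E(t)\lesssim t^{-1}e^{-\kappa t}\|w\|^2$ for $t\ge1$. By duality $\|P_t^*g\|$ decays exponentially, and all claims except \eqref{eq:resp} follow.

Let $C(t)=\langle g,P_tw\rangle$. We show that
\begin{align}\label{eq:Cprime}
|C'(t)|\lesssim t^{-1}e^{-\kappa t/2}[g]\,\|w\|_V,\qquad t>0.
\end{align}
For $t\le4$, \eqref{eq:sm3} and the boundedness of $\Pi\nabla_v$ give $t\|\Pi\nabla_xP_tw\|\lesssim\|w\|_V$. Hence $t\|\nabla\Pi P_tw\|\lesssim\|w\|_V$, and \eqref{eq:gL} proves \eqref{eq:Cprime}.

The norm $\|\cL P_tw\|$ is non-increasing in $t$. By \eqref{eq:L}, for $t\ge2$,
\[
\|\cL P_tw\|^2\le\int_{t-1}^t\|\cL P_sw\|^2\,\rmd s\lesssim E(t-1)\lesssim t^{-1}e^{-\kappa t}\|w\|^2.
\]
For $t\ge4$, \eqref{eq:Cprime} now follows from $|C'(t)|\le[g]\,\|\nabla P_{t/2}\cL P_{t/2}w\|$.

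Finally, split $\int_0^\infty\theta(t-r)C(r)\,\rmd r$ at $r=h$. On $[0,h]$ use $|C|\le\|g\|\|w\|$. On $[h,\infty)$ integrate by parts. The primitive $\int_h^r\theta(t-s)\,\rmd s$ is bounded by $h\sup|\theta|$, and $\int_h^\infty r^{-1}e^{-\kappa r/2}\,\rmd r\lesssim\ell$.
\end{proof}

\subsection{Proofs of the accuracy results}\label{sec:pacc}

We remove the jumps with the shear $S_t(x,v)=(x,v+\beta(t)F(x))$, which satisfies $\mathcal P\circ S_h=S_{0+}$. For $t\in(0,h)$, the chain rule gives
\begin{align}\label{eq:conj}
\big((\partial_t+\cL_0)\psi\big)\circ S_t=(\partial_t+\cL+\cE_t)(\psi\circ S_t),\qquad \cE_t=\beta\,a\cdot\nabla-\eta_t\cdot\nabla_v,
\end{align}
where
\[
a=(F,-Hv-F),\qquad\eta_t=\beta^2HF+F-\nabla G=2\alpha HF+\nabla\Psi .
\]
The time average of $\cL+\cE_t$ is thus exactly the Langevin generator with potential $U+\Psi$. In view of \eqref{eq:Psi}, this explains the corrected kick. Put
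\[
g=\nabla^*a=F\cdot\nabla U-v\cdot Hv-v\cdot F=\cL^*(v\cdot F),\qquad\hat g=\nabla_v^*(-2HF)=-2v\cdot HF.
\]
By \eqref{eq:F} and \eqref{eq:L}, $\|a\|_4+[g]\lesssim\sqrt D$ and $[\hat g]\lesssim L_G\sqrt D$. Define
\[
f_t=R_t[\beta,g]+R_t[\alpha,\hat g].
\]
Lemma~\ref{lem:avg} gives
\begin{align}\label{eq:f}
\Av f_t=0,\qquad|\langle f_t,w\rangle|\lesssim h^2\ell\sqrt D\,\|w\|_V .
\end{align}
An integration by parts in $r$ also gives
\begin{align}\label{eq:ibp}
R_t[\beta,g]=\alpha(t)g+R_t[\alpha,\cL^*g].
\end{align}

\begin{proposition}[Bias identity]\label{prop:id}
Let $\phi$, $\tau$ and $u$ be as in Lemma~\ref{lem:poisson}. Put $\Theta_t=(\nabla u_t)\circ S_t$, $q_t=(\nabla_vu_t)\circ S_t$ and $w_t=\beta\,a\cdot\Theta_t+(\nabla G-F)\cdot q_t$. Then
\begin{align}\label{eq:id}
\nu_\tau(\phi)-\langle1+f_\tau,\phi\circ S_\tau\rangle=\Av\langle f_t,w_t\rangle-\Av\langle\nabla\Psi,q_t\rangle,
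\end{align}
and the absolute value of the right-hand side is $\lesssim\mathcal B$.
\end{proposition}

\begin{proof}
Let $\tilde u_t=u_t\circ S_t$. Its only jump in a period occurs at $\tau$ and equals $-h(\phi\circ S_\tau-\nu_\tau(\phi))$. Away from $\tau$ and the kicks, $(\partial_t+\cL+\cE_t)\tilde u_t=0$ by \eqref{eq:conj}. Since $\nabla_v\tilde u_t=q_t$ and $\nabla_x\tilde u_t=(\nabla_xu_t)\circ S_t+\beta Hq_t$, we have $\cE_t\tilde u_t=w_t$. Moreover,
\[
\langle1,\cE_t\tilde u_t\rangle=\langle\beta g+\alpha\hat g,\tilde u_t\rangle-\langle\nabla\Psi,q_t\rangle .
\]
Using $\partial_tf=\cL^*f+\beta g+\alpha\hat g$, we find
\[
\tfrac{\rmd}{\rmd t}\langle1+f_t,\tilde u_t\rangle=\langle\nabla\Psi,q_t\rangle-\langle f_t,w_t\rangle .
\]
The integral of this derivative over a period and the jump add up to zero. This is \eqref{eq:id}.

Lemma~\ref{lem:poisson} and \eqref{eq:F} give
\begin{align}\label{eq:w}
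\Av\|w_t\|_V\lesssim h\sqrt D/\kappa .
\end{align}
By \eqref{eq:f}, $|\Av\langle f_t,w_t\rangle|\lesssim h^3\ell D/\kappa$. For the plain kick, \eqref{eq:Psi} bounds the last term in \eqref{eq:id} by $Ch^2L_G\sqrt D/\kappa$. For the corrected kick we use $|\nabla_xq_t|\lesssim\|\nabla_v\nabla u_t\|_\infty$, \eqref{eq:Psi} and \eqref{eq:div} to get
\begin{align}\label{eq:mis}
|\Av\langle\nabla\Psi,q_t\rangle|=|\Av\langle\Psi,\nabla_x^*q_t\rangle|\lesssim h^4L_GD/\kappa .
\end{align}
This proves the bound.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:plain} and~\ref{thm:corr}]
Let $\phi$ be $1$-Lipschitz and depend only on $x$, so that $\phi\circ S_\tau=\phi$. Average \eqref{eq:id} over $\tau$. Since $\Av f_t=0$,
\begin{align}\label{eq:idbar}
\bar\nu(\phi)-\mu(\phi)=\Av\langle f_t,w_t\rangle-\Av\langle\nabla\Psi,q_t\rangle,
\end{align}
where $\Theta$, $q$ and $w$ are now built from
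\begin{align}\label{eq:ubar}
u_t=\int_t^\infty\big(Q_{t,s}\phi-\nu_s(\phi)\big)\,\rmd s .
\end{align}
All bounds above survive this averaging. Kantorovich duality gives \eqref{eq:plain} and \eqref{eq:third}.

Now use the corrected kick, suppose Assumption~\ref{ass:H}, and put $N=\sqrt D+M$. We have
\[
|\nabla\Delta\Phi|^2+2|\nabla^3\Phi|^2=\E|\nabla^3\Phi[\xi,\xi]|^2\le M^2,
\]
so $\|\nabla a\|_4\lesssim N$. Furthermore,
\[
\nabla_vg=-2Hv-F,\qquad\nabla_xg=H\nabla U+\nabla^2U\,F-\nabla^3\Phi[v,v]-Hv .
\]
Write $H\nabla U=\nabla_x^*H+\nabla\Delta\Phi$ and apply \eqref{eq:div} to each row of $H$. This gives $\|\nabla g\|\lesssim N$, and then $[\cL^*g]\lesssim N$ by \eqref{eq:L} and \eqref{eq:gL}.

By \eqref{eq:ibp}, $f_t=\alpha g+R_t[\alpha,\cL^*g+\hat g]$. By \eqref{eq:resp} and \eqref{eq:w}, the second summand contributes at most $Ch^4\ell N\sqrt D/\kappa$ to \eqref{eq:idbar}. The terms $\alpha\langle g,(\nabla G-F)\cdot q_t\rangle$ and \eqref{eq:mis} are at most $Ch^4D/\kappa$. It remains to bound $\Av[\alpha\beta b]$, where $b(t)=\langle ga,\Theta_t\rangle$. Since $\Av[\alpha\beta]=0$,
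\[
|\Av[\alpha\beta b]|\lesssim h^4\sup_{(0,h)}|b'| .
\]

Between kicks, $\nabla u$ satisfies \eqref{eq:comm} with the additional source $-\nabla\phi$. Hence \eqref{eq:conj} gives $|(\partial_t+\cL+\cE_t)\Theta_t|\lesssim1/\kappa$, and so
\[
\kappa|b'|\lesssim\|ga\|_1+\|\cL^*(ga)\|_1+\|\cE_t^*(ga)\|_1 .
\]
The first two terms are $\lesssim N\sqrt D$, by \eqref{eq:L} and
\[
\cL^*(ga)=a\,\cL^*g+g\,\cL^*a+2(\nabla_vg\cdot\nabla_v)a .
\]
For the third term we use $|\eta_t|\le h^2|F|$ and
\[
\cE_t^*(ga)=-\cE_t(ga)+(\beta g-v\cdot\eta_t)ga .
\]
Put $\Lambda=\|a\|_4^2\|\nabla g\|+\|g\|\|a\|_4\|\nabla a\|_4\lesssim DN$. H\"older's inequality gives
\[
\|\cE_t(ga)\|_1\lesssim h\Lambda,\qquad\|g^2a\|_1=\langle a,\nabla(g|a|)\rangle\le\Lambda,\qquad\|(v\cdot\eta_t)ga\|_1\lesssim h^2D^{3/2}.
\]
Thus $\kappa|b'|\lesssim N\sqrt D(1+h\sqrt D)$, and \eqref{eq:fourth} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
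By \eqref{eq:ibp},
\[
\langle f_\tau,\phi\rangle=\alpha(\tau)\mu(F\cdot\nabla\phi)+\langle R_\tau[\alpha,g],v\cdot\nabla\phi\rangle+\langle R_\tau[\alpha,\hat g],\phi-\mu(\phi)\rangle .
\]
Here $\|v\cdot\nabla\phi\|_V\le2$, and $\|\phi-\mu(\phi)\|_V\le\kappa^{-1/2}$ by the Poincar\'e inequality. By \eqref{eq:resp}, the last two terms are $\lesssim h^3\ell\sqrt D$ and $\lesssim h^3\ell D/\sqrt\kappa$. Now apply Proposition~\ref{prop:id}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Take $\phi(x)=\cos(bx)$ with $b\in\R$. Here $g=-(\cL^*)^2G$, so Proposition~\ref{prop:id} gives, uniformly in $\tau$,
\[
\nu_\tau(\phi)-\mu(\phi)=-\int_0^\infty\beta(\tau-r)\langle(\cL^*)^2G,P_r\phi\rangle\,\rmd r+\mathcal O(\delta^2).
\]
The integrand is $\mathcal O(\delta e^{-\kappa r/2})$. Divide by $\delta$, let $\delta\downarrow0$, and subtract the results for the two choices of $G$. We obtain
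\[
\int\!\!\int_0^\infty\beta(\tau-r)c''(r)\,\rmd r\,\omega(\rmd\tau)=0,\qquad c(r)=\mathrm{Cov}(\cos X_0,\cos bX_r),
\]
where $X$ is the stationary harmonic process. With $\Gamma(r)=\E X_0X_r$, the function $c$ is a positive multiple of $\cosh(b\Gamma)-1$. In particular $c'(0)=0$.

The function $r\mapsto\beta(\tau-r)$ has slope $-1$ and jumps by $h$ at $\tau,\tau+h,\dots$. Integrating by parts, we get $\int c'\,\rmd\sigma=0$. Here $\sigma$ is the periodic extension of $h\omega$ minus Lebesgue measure on $(0,\infty)$. Expansion in $b$ gives $\int\Gamma^{2n}\,\Gamma\Gamma'\,\rmd\sigma=0$ for all $n\ge0$.

Since $\Gamma''+\Gamma'+K\Gamma=0$, $\Gamma'(0)=0$ and $K<1/4$, we have $\Gamma>0>\Gamma'$ on $(0,\infty)$, with exponential decay. The image of the finite signed measure $\Gamma\Gamma'\sigma$ under the bounded injective map $\Gamma^2$ has vanishing moments, so it is zero. Hence $\sigma=0$.
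\end{proof}

\subsection{Proofs of the lower bounds}\label{sec:plower}

Part (i) uses a potential that oscillates at the scale of one step, as does the lower bound for the overdamped Heun scheme in \cite{CCLZ}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $\delta=\ell^{-2}$, $\Omega=2\pi/h$ and $F(x)=\delta(x+\Omega^{-1}\sin\Omega x)$. Then $H=\delta(1+\cos\Omega x)$. Define $G$ by $G'(x-\lambda F(x))=F(x)$, so that $F$ is its corrected force. This $G$ is smooth and convex, with $L_G\le3\delta$ and $D\asymp\delta^2$. Uniformly in $x$,
\begin{align}\label{eq:near}
U'(x)=K'x+\mathcal O(\delta h),\qquad K'=K+\delta/(1-\lambda\delta).
\end{align}
We evaluate \eqref{eq:idbar} for $\phi(x)=\sqrt{1+x^2}$.

\emph{Step 1: replacing $u$.} Let $u^1$ and $u^0$ be given by \eqref{eq:ubar} for the kick forces $\delta x$ and $0$. The function $u^0$ does not depend on $t$. Both flows are affine and contracting, so all derivatives of $u^0$ and $u^1$ in $z=(x,v)$ are bounded uniformly in $h$. Start both flows from $z$ with the same noise. By variation of constants, their Jacobians differ by $\mathcal O(\delta e^{-c(s-t)})$ and their positions by $\mathcal O(\delta(1+|z|))$ in mean. Thus the first and second derivatives of $u^1-u^0$ are $\mathcal O(\delta(1+|z|))$.

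Telescoping over the kicks shows that $\nabla(u-u^1)$ is the gradient of \eqref{eq:u} with $\tau=h$ and the test function
\[
h^{-1}\big(u^1_{0+}(x,v-hF(x))-u^1_{0+}(x,v-h\delta x)\big).
\]
This function is $\mathcal O(\delta)$-Lipschitz. Lemma~\ref{lem:poisson} and $|S_tz-z|\lesssim\delta h(1+|z|)$ therefore give
\[
\Av\big[\|\Theta_t-\nabla u^0\|_4+\|\nabla_v(\Theta_t-\nabla u^0)\|_4\big]\lesssim\delta .
\]
With $w^0=a\cdot\nabla u^0$, it follows that $\Av\|w_t-\beta w^0\|_V\lesssim\delta^2h$. We also have
\[
\Av[\beta(t)\beta(t-r)]=\sum_{m\ge1}\frac{2\cos m\Omega r}{(m\Omega)^2}=\alpha(r).
\]
So \eqref{eq:idbar}, together with \eqref{eq:resp} and \eqref{eq:mis}, yields
\begin{align}\label{eq:low}
\bar\nu(\phi)-\mu(\phi)=\int_0^\infty\alpha(r)\langle g,P_rw^0\rangle\,\rmd r+\mathcal O(\delta^3h^3\ell).
\end{align}

\emph{Step 2: passing to a Gaussian process.} We have $|\langle g,P_rw^0\rangle|\lesssim\delta^2e^{-cr}$. We can thus cut the integral at some $T\in h\mathbb N$ with $T\asymp\ell$, at a cost $\mathcal O(\delta^2h^4)$. Let $\hat Z=(\hat X,\hat V)$ be the stationary Langevin process with potential $K'x^2/2$. By \eqref{eq:near} and Girsanov's theorem, the stationary solution of \eqref{eq:LD} on $[0,T]$ has density $1+\mathcal O(\delta h\sqrt T)$ in $L^2$ with respect to the law of $\hat Z$. We replace it by $\hat Z$, and we replace $U'$ by $K'x$ in $g$. This changes \eqref{eq:low} by $\mathcal O(\delta^3h^3\ell^{3/2})$. All errors so far are $o(\delta^2h^3)$.

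\emph{Step 3: the limit.} We can now write
\[
g=\delta\sum_{|j|\le1}e^{ij\Omega x}g_j,\qquad w^0=\delta\sum_{|k|\le1}e^{ik\Omega x}w^0_k,
\]
where the coefficients and their derivatives grow polynomially, uniformly in $h$. As $h\to0$, $g_{\pm1}\to-v^2/2$ and $w^0_{\pm1}\to-v\,\partial_vu^0/2$. The correlation in \eqref{eq:low} has become $\delta^2\sum_{j,k}C_{jk}(r)$ with
\[
C_{jk}(r)=\E\big[e^{i\Omega(j\hat X_0+k\hat X_r)}g_j(\hat Z_0)w^0_k(\hat Z_r)\big].
\]
Two Gaussian integrations by parts give
\[
|C_{jk}(r)|\lesssim\big(1+\Omega^2\,\mathrm{Var}(j\hat X_0+k\hat X_r)\big)^{-1}.
\]
If $j+k\ne0$, the variance is $\gtrsim1$, so $\int_0^T\alpha C_{jk}=\mathcal O(h^4T)$. The same bound holds for $C_{00}$ by two integrations by parts in $r$. Indeed, $C_{00}$ has two bounded derivatives, and $\alpha$ has a mean-zero periodic primitive that vanishes on $h\mathbb Z$.

If $j=-k\ne0$, the variance is $\gtrsim\min(r,1)^2$. The range $r\ge1$ again contributes $\mathcal O(h^4T)$. For $r=hs\le1$, these two terms are $\lesssim(1+s^2)^{-1}$, and their sum converges to $\frac12\int\cos(2\pi sv)\zeta(v)\,\rmd v$, where
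\[
\zeta(v)=(2\pi)^{-1/2}e^{-v^2/2}\,v^3\,\E\,\partial_vu^0(X,v),\qquad X\sim\mathcal N(0,1/K).
\]
The function $\zeta$ is an even Schwartz function. Dominated convergence and Fourier inversion give
\[
\lim_{h\to0}\frac{\bar\nu(\phi)-\mu(\phi)}{\delta^2h^3}=\sum_{m\ge1}\frac{\zeta(m)}{8\pi^2m^2}.
\]
Finally, $\E\,\partial_vu^0(X,v)=\int_0^\infty b_t\,\E\phi'(b_tv+\xi_t)\,\rmd t$. Here $b_t>0$ is the derivative of the harmonic position with respect to the initial velocity, and $\xi_t$ is a centred Gaussian. Since $\phi'$ is odd and strictly increasing, $\zeta(m)>0$ for all $m\ge1$. This proves (i).

(ii) The measures $\mu^x$ and $\nu_\tau^x$ are centred Gaussians. For such a measure, the mean of $\cos\sqrt2x$ is the square of the mean of $\cos x$. Hence, with $\tau$ uniform,
\[
(2+\sqrt2)\,\cW_1(\bar\nu^x,\mu^x)\ge\bar\nu(\cos\sqrt2x)-\bar\nu(\cos x)^2=\mathrm{Var}_\tau\big(\nu_\tau(\cos x)\big).
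\]
By Theorem~\ref{thm:fixed}, this variance equals $\Av[\alpha^2]\,\mu(F\sin x)^2+\mathcal O(h^5\ell)$, which is $\gtrsim h^4$.
\end{proof}

\subsection{Proof of the complexity result}\label{sec:pcompl}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
Couple the algorithm synchronously with the kicked process with corrected kick, started in its periodic law. Let $\Delta_k$ be the mean $\rho$-distance after the $k$-th kick. Put $e_k=\E|F_k-F(x_k)|$, so that $e_0=0$, and $\theta=(\lambda L_G)^j$. The iterated map is a $\lambda L_G$-contraction with fixed point $F(x_{k+1})$. Together with Lemma~\ref{lem:contr}, this gives
\begin{align*}
\Delta_{k+1}&\le(1-\kappa h/16)\Delta_k+\sqrt2\,he_{k+1},\\
e_{k+1}&\le\theta\big(e_k+L_G\E|x_{k+1}-x_k|\big)\le\theta\big(e_k+L_Gh(\Delta_k+\bar\nu(|v|))\big).
\end{align*}
By assumption $3\theta L_Gh\le\kappa/32$. Therefore
\[
\Delta_{k+1}+he_{k+1}\le(1-\kappa h/32)(\Delta_k+he_k)+3\theta L_Gh^2\bar\nu(|v|).
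\]
Iterating, and using that the last flight does not increase $\rho$, we get
\[
\cW_1(\mathrm{Law}(Y_n),\bar\nu^x)\lesssim\Delta_n\lesssim e^{-\kappa nh/32}\Delta_0+\kappa^{-1}h^{2j+1}L_G^2\,\bar\nu(|v|).
\]
Apply Proposition~\ref{prop:id} to $\phi=|v|$ and to $\phi=|(x,v)|$. With \eqref{eq:f} and \eqref{eq:D}, this yields
\[
\bar\nu(|v|)\lesssim(1+h^2\ell\sqrt D)\sqrt d+\mathcal B,\qquad\Delta_0\lesssim(1+h^2\ell\sqrt D)\sqrt{d/\kappa}+\mathcal B .
\]
Since $L_G^2d\le d_*$ and $h^3L_G^2\le\kappa$, we have $L_G^2\bar\nu(|v|)\lesssim\ell d_*$. Since $h\ell\le1/\kappa$, we have $\Delta_0\lesssim d/\kappa^2$. The triangle inequality completes the proof.
\end{proof}

\section{Discussion}

The bounds of Section~\ref{sec:acc} depend on the dimension only through $D$ and $M$. They are therefore strongest for targets that are close to the Gaussian reference or differ from it in few directions.

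The results have three limitations. They concern the position marginal in $\cW_1$, whereas the bounds for other discretizations quoted in the introduction hold in the stronger distance $\cW_2$. The friction condition \eqref{eq:cond} involves $L_K$, which that of \cite{Sc} does not. Finally, Theorem~\ref{thm:lower} settles the orders in $h$, but we do not know whether the logarithm or the powers of $d$ are optimal.

\appendix

\section{Proof of the smoothing estimates}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We use a Bismut formula of the type in \cite{GW}, adapted to kicks. Let $\psi_r=Q_{r,s}w$. Let $\Xi_r$, $r\in[t,s]$, be an adapted, continuous, piecewise $C^2$ matrix path with bounded derivatives. Suppose that $\Xi'$ jumps by $-h\Xi_rH(X_r)$ at kicks and nowhere else. Then $\Xi_r\nabla_x\psi_r(Z_r)+\Xi_r'\nabla_v\psi_r(Z_r)$ is continuous. By \eqref{eq:comm}, its drift is $A_r\nabla_v\psi_r(Z_r)$ with $A=\Xi''+\Xi'+\Xi K$.

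Since $w(Z_s)=\psi_t(Z_t)+\sqrt2\int_t^s\nabla_v\psi_r\cdot\rmd B_r$, It\^o's isometry gives, for a fixed starting point,
\begin{align}\label{eq:bis}
\Xi_t\nabla_x\psi_t+\Xi_t'\nabla_v\psi_t=\E\big[\Xi_s\nabla_xw(Z_s)+\Xi_s'\nabla_vw(Z_s)\big]-\E[w(Z_s)J],
\end{align}
where $J=2^{-1/2}\int_t^sA_r\,\rmd B_r$. Testing against unit vectors shows that
\[
|\E[w(Z_s)J]|^2\le(s-t)\sup\|A\|_{\rm op}^2\,\mathrm{Var}\,w(Z_s).
\]
The same argument applies to $P_t$, without jumps and with $\nabla^2U(X_r)$ in place of $K$.

For \eqref{eq:sm3}, take $\Xi_r=(r-t)I$ on $[0,t]$. For \eqref{eq:sm2}, take scalar cubic polynomials on $[0,1]$ with $\Xi_1=\Xi_1'=0$ and $(\Xi_0,\Xi_0')=(I,0)$ or $(0,I)$. In both cases $A$ is bounded, and we integrate the square of \eqref{eq:bis} against $\mu$.

For \eqref{eq:sm1}, let $T=s-t$ and $\chi_l(r)=r(1-r/l)^2$. Before the first kick put $\Xi_r=\chi_T(r-t)I$. After a kick at time $t_k$, for a duration $l=\min(h,s-t_k)$, put
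\[
\Xi_r=\chi_T(r-t)I-h\,\chi_T(t_k-t)\,\chi_l(r-t_k)\,H(X_{t_k}).
\]
This path has the required jumps, and $(\Xi_t,\Xi_t',\Xi_s,\Xi_s')=(0,I,0,0)$. Moreover $h\chi_T(t_k-t)\le l$ and $|\chi_l''|\le4/l$. Hence $\|A\|_{\rm op}\lesssim1/T$, and \eqref{eq:bis} gives \eqref{eq:sm1}.
\end{proof}

\end{document}
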